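\documentclass[10pt,a4paper,notitlepage]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\clc}{c_{\mathrm{lc}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Exact Lane-Level Route Planning Under a Road-Level Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jones, Haas-Heger and van den Berg model lane-level routing as a Markov Decision Process (MDP). They solve it in $O(n\log n)$ time when each of its $n$ cells costs at least $\alpha F$ per unit length, where $\alpha$ is the lane change success rate and $F$ is the penalty for forcing a lane change. We replace this condition on cells by a weaker condition on whole roads, under which the cost-to-go need not be monotone. If roads have boundedly many lanes and the goal lies at the start of a road, we find an exactly optimal policy in $O(n+N\log N)$ arithmetic operations, where $N\le 2n$ counts lane ends. When cost equals length, a road of length $L$ with $k\ge2$ lanes allows every $F\le L/\mu$, for an explicit $\mu\le\min\{\alpha L,k-1\}$, in place of $F\le1/\alpha$. The condition is tight in the following sense: copies of any one road that violates it, joined by single lanes, encode a class of discounted MDPs for which we know no subquadratic exact algorithm. With almost-linear randomized preprocessing, the condition need only hold in total around each loop of the network.
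\end{abstract}

\section{Introduction}
A truck is driving in the right lane of a highway, two kilometers before the left exit that it has to take. It will probably find gaps in traffic and move across in time. If it does not, it must either force its way over or accept a detour. An operator who regards forcing as a last resort will attach a large penalty to it, and would still like routes to be computed quickly.

Jones, Haas-Heger and van den Berg \cite{JHB} describe this situation by an MDP whose states are $n$ short pieces of lane, called cells. Attempted lane changes succeed at rate $\alpha$ per unit length, and forcing carries a penalty $F$ (their $c_{\mathrm{flc}}$). Their main theorem computes an optimal policy in $O(n\log n)$ time provided that the cost and length of the cells satisfy
\begin{equation}\label{eq:old}
c(x)/\ell(x)\ge\alpha F\qquad\text{for every cell }x.
\end{equation}
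This condition makes the cost-to-go \emph{monotone}: it falls along every transition of an optimal policy. For the rate $\alpha=0.01$ per meter used in their highway experiments, \eqref{eq:old} caps the penalty at the cost of 100 meters of driving, however long the roads are.

Monotonicity is the usual basis for Dijkstra-like methods in stochastic shortest path problems \cite{Ber,Vla}. The closest later work is by Gaspard and Vladimirsky \cite{GV}, who give explicit conditions on action costs that imply it, and apply them to lane changes with a continuum of urgency levels. Arief, Akarma and Irfan \cite{AAI} recover an optimal policy from one Dijkstra call under a weaker condition, but with arc weights defined in terms of the optimal values. The $n\log n$ bound has been beaten for sparse shortest paths \cite{DMSY} and additive hyperpaths \cite{CCCC}, both with nonnegative weights. None of these results gives an exact near-linear algorithm for lane graphs on which the cost-to-go can rise.

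Our starting point is that such rises cannot accumulate along a road. A failed attempt raises the cost-to-go only if the next lane is much better, and this advantage fades as one moves away from the end of the road. On a road with $k$ equally costly lanes, all failures together add at most $(k-1)F$, whereas \eqref{eq:old} budgets $\alpha F$ for every meter. We call the smallest possible fall of the cost-to-go across a road its \emph{margin}, and make three contributions.

First, we bound the margin of every road explicitly, and determine it when the lanes cost the same (Theorem~\ref{thm:margin}). Condition \eqref{eq:old} makes all margins nonnegative, but so do penalties that are larger by a factor growing without bound with the length of the roads.

Second, we solve the MDP exactly whenever the margins are nonnegative (Theorem~\ref{thm:main}). With boundedly many lanes per road and the goal at the start of a road, the time is $O(n+N\log N)$, where $N$ counts lane ends. After almost-linear randomized preprocessing, it suffices that our margin bounds have a nonnegative sum around every loop. The theorem contains the main theorem of \cite{JHB}. It also allows bounded-size pieces of any shape, inside which the optimal policy may have cycles.

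Third, we prove a converse (Theorem~\ref{thm:hard}). Any one road of negative margin, together with single lanes, can encode discounted MDPs with coin-flip transitions and a fixed discount factor. Admitting even one further type of road would thus require an exact near-linear algorithm for those MDPs.

Several of our tools are borrowed. Lemma~\ref{lem:step} comes from the proofs in \cite{JHB}. Summarizing a region of an MDP as a function of its exit values is standard in hierarchical and compositional planning \cite{Hau,Wat}, and Chacon and Vladimirsky \cite{CV} combine a coarse heap with local sweeps for Eikonal equations. Reweighting by potentials is as in Johnson's algorithm \cite{Joh} and in reward shaping \cite{NHR}.

We first recall the model and divide the lane graph into roads. We then bound the margins, give the algorithm, and prove the converse. We finish with heuristics whose quality does not degrade as cells shrink, which addresses a question raised in \cite{JHB}, and with some examples.

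\section{Preliminaries}

\subsection{The Lane Graph and Its Markov Decision Process}
We use the model of \cite{JHB}. A lane graph has $n$ cells and $O(n)$ successor arcs. A cell $x$ has a length $\ell(x)>0$, a cost $c(x)>0$, and at most one neighbor on either side. The neighbor relation is symmetric and arranges the cells in \emph{columns} of equally long cells lying side by side. Fix $\alpha>0$, a lane change cost $\clc\ge0$ and a finite $F\ge0$, and let $f(x)=1-e^{-\alpha\ell(x)}$. At $x$ the vehicle pays $c(x)$ and takes one of three kinds of action, in each case choosing which successors are used.
\begin{itemize}
\item \emph{Stay:} move to a successor of $x$.
\item \emph{Attempt} a change to a neighbor $y$: with probability $f(x)$, pay $\clc$ and move to a successor of $y$. Otherwise move to a successor of $x$.
\item \emph{Force} a change to a neighbor $y$: pay $\clc+(1-f(x))F$ and move to a successor of $y$.
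\end{itemize}
The \emph{value} or cost-to-go $g(x)$ is the least expected cost of reaching a goal cell $x_g$. Let $S(x)$ be the least value of a successor of $x$, with $\min\varnothing=\infty$. For $x\ne x_g$ and $f=f(x)$ we have
\begin{equation}\label{eq:bellman}
g(x)=c(x)+\min\bigl\{S(x),\ (1-f)S(x)+f(\clc+S(y)),\ \clc+(1-f)F+S(y)\bigr\},
\end{equation}
where the minimum also ranges over the neighbors $y$ of $x$.

Costs are positive, and every transition can be made deterministically. The standard theory \cite{BT} therefore gives two facts. The function $g$ is the only solution of \eqref{eq:bellman} that is zero at the goal and finite wherever the goal can be reached. A stationary policy is optimal from a cell of finite value exactly when it takes a minimizing action at every cell that it may visit from there. Running times count arithmetic operations and comparisons on reals, with the numbers $f(x)$ given.

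When $S(x)$ and $S(y)$ are finite, call $\delta=S(x)-S(y)-\clc$ the \emph{gain} of changing to $y$. Compared with staying, an attempt saves $f\delta$ and forcing saves $\delta-(1-f)F$. The best saving is
\begin{equation}\label{eq:psi}
\psi(\delta)=\max\{0,\ f\delta,\ \delta-(1-f)F\}.
\end{equation}

\begin{lemma}[\cite{JHB}]\label{lem:step}
Let an optimal action at a cell $x$ of finite value lead to $x'$. If this is a failed attempt with gain $\delta$, then $0\le\delta\le F$ and $g(x)-g(x')=c(x)-f(x)\delta$. In every other case $g(x)-g(x')\ge c(x)$.
\end{lemma}
\begin{proof}
An optimal attempt attains the maximum in \eqref{eq:psi}, so $0\le\delta\le F$. The value falls by $c(x)-f\delta$ on failure and by $c(x)+\clc+(1-f)\delta$ on success. Under the other two actions it falls by the cost of the action.
\end{proof}

\subsection{Roads and Blocks}
A \emph{block} is a union of columns, together with some \emph{internal} successor arcs between its cells, a set of \emph{entries} and a set of \emph{exits}. An entry is a cell, and an exit is the far end of a cell. A \emph{decomposition} partitions the cells into blocks so that every successor arc is either internal or a \emph{junction arc}. A junction arc leads from an exit to an entry, possibly of the same block. We require that the goal is an entry and that no internal arc ends in it. We write $N\le2n$ for the total number of entries and exits.

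We use two kinds of block. A \emph{small block} has any shape and at most a fixed constant number of cells. A \emph{road} with $k$ lanes and $m$ columns has cells $(i,t)$ for $1\le i\le k$ and $1\le t\le m$. The cells $(i,t)$ and $(i+1,t)$ are neighbors, the internal arcs are $(i,t)\to(i,t+1)$, the entries are the cells of the first column, and the exits are the ends of the $k$ lanes.

Let $\kappa$ be the largest value of $\min\{k,m\}$ over the roads, or $1$ if there are none. Every lane graph has, for every goal, a decomposition with $\kappa=1$ in which each column is a road. Longer roads are obtained by joining consecutive columns up to the next fork, merge, change of lane markings, or the goal.

Each block defines a \emph{local problem}. Given a number $z_e\in\R\cup\{\infty\}$ for each exit $e$, delete the junction arcs and give the cell at $e$ a terminal successor of value $z_e$. Let $G_x(z)$ be the resulting value of a cell $x$. Then
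\begin{equation}\label{eq:affine}
G_x(z)=\min_\pi\,\bigl(b^\pi+p^\pi\cdot z\bigr).
\end{equation}
Here $\pi$ ranges over the finitely many stationary policies that lead from $x$ to an exit with probability one, $b^\pi>0$ is the expected cost paid on the way, $p^\pi$ is the distribution of the exit, and $0\cdot\infty=0$. The function $G_x$ is nondecreasing in $z$ and in the cell costs. Adding a constant to all of $z$ adds the same constant to $G_x$. Lemma~\ref{lem:step} applies to local problems as well.

For an exit $e$, let $g(e)$ be the least $g(y)$ over junction arcs $e\to y$. The goal can be reached only through a junction arc, so the principle of optimality gives
\begin{equation}\label{eq:glue}
g(x)=G_x(z^*)\quad\text{for }x\ne x_g,\qquad\text{where } z^*_e=g(e).
\end{equation}

\section{Computing the Optimal Policy}
We will ask the value to fall only between the entries and exits of a block. Inside a block it may rise freely.

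\subsection{Margin Conditions}
Let $x$ be an entry and $e$ an exit that can be reached from $x$ in the local problem. Their \emph{margin} is
\begin{equation}\label{eq:margin}
w(x,e)=\inf\bigl\{G_x(z)-z_e:\ z\text{ is finite, and some }\pi\text{ attaining }G_x(z)\text{ has }p^\pi_e>0\bigr\}.
\end{equation}
This is a real number. The set is nonempty because $z_e$ can be made very small, and it is bounded below by Lemma~\ref{lem:step} applied along a simple path. The margin $w(B)$ of a block $B$ is the least of its margins $w(x,e)$. It does not depend on the goal or on the rest of the network.

Fix a road $R$ with $k$ lanes, $m$ columns and length $L$. Let $f_t$ be the success probability in column $t$, and let $\underline c_t$ and $\overline c_t$ be the smallest and largest cell cost in that column. The road is \emph{balanced} if $\underline c_t=\overline c_t$ for all $t$. Let $Y_1,\dots,Y_m$ be independent Bernoulli variables with means $f_1,\dots,f_m$, and define
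\[
C(R)=\sum_t\underline c_t,\qquad
\mu(R)=\E\min\Bigl\{\sum_tY_t,\ k-1\Bigr\},\qquad
\xi(R)=\sum_{t>m-k+2}(\overline c_t-\underline c_t).
\]
Thus $\xi$ is the cost spread in the last $k-2$ columns only. We have $\mu\le k-1$ and $\mu\le\sum_tf_t<\alpha L$. For two lanes, $\mu=1-e^{-\alpha L}$. We will show that $w(R)\ge C(R)-\sigma(R)$, where
\begin{equation}\label{eq:sigma}
\sigma(R)=
\begin{cases}
F\mu(R)&\text{if $R$ is balanced or $k\le2$,}\\[2pt]
\min\bigl\{F\sum_tf_t,\ (k-1)(F+\clc)+\xi(R)\bigr\}&\text{otherwise.}
\end{cases}
\end{equation}

A one-lane road has margin $C$, so let $k\ge2$. For finite $z$, write $V_{i,t}=G_{(i,t)}(z)$ and $V_{i,m+1}=z_i$. A \emph{run} is a sequence of lanes $i_1,\dots,i_{m+1}=j$ that an optimal policy follows with positive probability. Its \emph{drop} is $V_{i_1,1}-z_j$. The margin of $R$ is the infimum of the drops over all $z$ and all runs.

\begin{lemma}\label{lem:general}
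Every run has drop at least $C-F\sum_tf_t$, and at least $C-(k-1)(F+\clc)-\xi$.
\end{lemma}
\begin{proof}
Summing Lemma~\ref{lem:step} along the run gives the first bound. It implies the second if $m<k-1$. Otherwise let $u=m-k+2$, so that $k-1$ columns remain from $u$ on, and let $c'$ be the cost of the cell $(i_u,u)$. From this cell, stays and forced changes reach any exit $l$. Hence
\[
V_{i_u,u}\le z_l+c'+\sum_{t>u}\overline c_t+\sum_{t\ge u}\bigl(\clc+(1-f_t)F\bigr).
\]
Lemma~\ref{lem:step} along the rest of the run gives
\[
V_{i_u,u}\ge z_j+c'+\sum_{t>u}\underline c_t-\sum_{t\ge u}f_tF.
\]
Together these yield $z_l\ge z_j-(k-1)(F+\clc)-\xi$ for every $l$. The second bound follows because $V_{i_1,1}\ge C+\min_lz_l$.
\end{proof}

\begin{lemma}\label{lem:balanced}
A balanced road has margin exactly $C-F\mu$. Moreover, $V_{1,1}=z_1+C-F\mu$ whenever $z_{i+1}=z_i-F-\clc$ for all $i<k$.
\end{lemma}
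\begin{proof}
Let $P_t(r)=\Pr[Y_{t+1}+\dots+Y_m<r]$. Then $P_t(0)=0$, $P_t(r)=1$ for $r>m-t$, and
\begin{equation}\label{eq:P}
P_{t-1}(r)=(1-f_t)P_t(r)+f_tP_t(r-1)\qquad(r\ge1).
\end{equation}
The minimum in the definition of $\mu$ counts the successes that are followed by fewer than $k-1$ further successes. Therefore
\begin{equation}\label{eq:mu}
\mu=\sum_tf_tP_t(k-1).
\end{equation}

Let $\delta_{i,t}=V_{i,t+1}-V_{i+1,t+1}-\clc$ be the gain of changing from lane $i<k$ to lane $i+1$ in column $t$. We claim that
\begin{equation}\label{eq:gap}
\delta_{i,t}\le FP_t(k-i)\qquad\text{whenever }k-i\le m-t.
\end{equation}
Since $P_t(k-i)=1$ in the remaining cases, the claim implies $\min\{\delta_{i,t},F\}\le FP_t(k-i)$ for all $i<k$.

We use downward induction on $t$. For $t=m$ there is nothing to prove. Assume the claim for some $t\ge2$, let $r=k-i\le m-t+1$, and write $\delta=\delta_{i,t}$. Let $a$ and $a'$ be the best savings at $(i,t)$ and $(i+1,t)$. These cells cost the same, so
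\[
\delta_{i,t-1}=\delta-a+a'.
\]
Take $f=f_t$ in \eqref{eq:psi}. Then $a\ge\psi(\delta)$. From lane $i+1$, a change to lane $i$ has gain $-\delta-2\clc$. If $r\ge2$, a change to lane $i+2$ is also available, and by induction its gain is at most $FP_t(r-1)\le F$. For every $r\ge1$ we thus have
\[
a'\le\max\{\psi(-\delta-2\clc),\ A\},\qquad A=f_tFP_t(r-1).
\]
If $\delta<0$, then $\psi(-\delta-2\clc)\le-\delta$, so $\delta_{i,t-1}\le A$. If $\delta\ge0$, then $a'\le A$ and
\[
\delta-a\le\delta-\psi(\delta)=(1-f_t)\min\{\delta,F\}\le(1-f_t)FP_t(r).
\]
In both cases \eqref{eq:P} gives $\delta_{i,t-1}\le FP_{t-1}(r)$, which proves \eqref{eq:gap}.

Reversing the numbering of the lanes gives the corresponding bound in the other direction. An optimal attempt has gain at most $F$, so in column $t$ its gain is at most $FP_t(k-1)$. By Lemma~\ref{lem:step} and \eqref{eq:mu}, every run has drop at least $C-F\mu$.

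Now let $z_{i+1}=z_i-F-\clc$, so that $\delta_{i,m}=F$ for all $i<k$. If all $\delta_{i,t}$ lie in $[0,F]$, then in column $t$ it is optimal to stay in lane $k$ and to attempt the change to lane $i+1$ from each lane $i<k$. This gives $\delta_{i,t-1}=(1-f_t)\delta_{i,t}+f_t\delta_{i+1,t}$, where $\delta_{k,t}=0$. By \eqref{eq:P} and induction, $\delta_{i,t}=FP_t(k-i)$ throughout. The run in lane~1 on which every attempt fails has drop exactly $C-F\mu$.
\end{proof}

\begin{lemma}\label{lem:two}
On a two-lane road with arbitrary costs, every run has drop at least $C-F\mu$.
\end{lemma}
\begin{proof}
Let $u$ be the least index with $i_u=\dots=i_{m+1}=j$. We first show that
\begin{equation}\label{eq:suffix}
V_{j,u}\ge z_j+\sum_{t\ge u}\underline c_t-F\mu.
\end{equation}
This is trivial if $u=m+1$. Otherwise staying or attempting is optimal at $(j,m)$, so the gain there is at most $F$. The other exit thus has value at least $z_j-F-\clc$. Lower it to this number, and lower each cell cost to the minimum of its column. Neither step increases $V_{j,u}$. The second part of Lemma~\ref{lem:balanced}, applied to columns $u,\dots,m$, now gives \eqref{eq:suffix}, because removing columns does not increase $\mu$.

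If $u=1$ we are done. Otherwise an optimal action changed lanes in column $u-1$. Its gain was nonnegative, so $V_{j,u}$ is the smaller of $V_{1,u}$ and $V_{2,u}$. Hence $V_{i_1,1}\ge\sum_{t<u}\underline c_t+V_{j,u}$, and \eqref{eq:suffix} completes the proof.
\end{proof}

The three lemmas combine into our first theorem.

\begin{theorem}\label{thm:margin}
Every road satisfies $w(R)\ge C(R)-\sigma(R)$, with equality if $R$ is balanced.
\end{theorem}

Condition \eqref{eq:old} gives $C\ge\alpha FL\ge F\sum_tf_t\ge\sigma$ for every road. The condition $C\ge\sigma$ is therefore weaker, however the lane graph is divided into roads. By \eqref{eq:P} and \eqref{eq:mu}, it can be checked for all roads in $O(n)$ time.

\subsection{A Dijkstra-Like Algorithm on the Junctions}
The \emph{junction graph} has the entries and exits as its nodes. It contains the junction arcs, with length zero, and an arc $x\to e$ of length $w(x,e)$ for each pair as in \eqref{eq:margin}. A \emph{potential} is a real function $h$ on the nodes such that $h(v)-h(u)$ is at most the length of $u\to v$ for every arc. If all margins are nonnegative, then $h=0$ is a potential. Given a potential, we call $g(v)+h(v)$ the \emph{key} of a node $v$.

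We will settle the nodes in order of their keys. Ties need care, since nodes of equal key could wait for each other. The next lemma lets us avoid this.

\begin{lemma}\label{lem:ties}
Let $x$ be an entry with $G_x(z)<\infty$. Some policy $\pi$ attaining $G_x(z)$ has the following property. For every exit $e$ with $p^\pi_e>0$, the number $D=G_x(z)-z_e$ satisfies $D\ge w(x,e)$, with strict inequality if $D\le0$.
\end{lemma}
\begin{proof}
Replacing the infinite coordinates of $z$ by a sufficiently large number changes neither the minimum in \eqref{eq:affine} nor the policies attaining it. So let $z$ be finite. There are finitely many policies, so one policy $\pi$ attains $G_x((1+\varepsilon)z)$ along a sequence $\varepsilon\downarrow0$. By continuity it attains $G_x(z)$. If $p^\pi_e>0$, then \eqref{eq:margin} at $(1+\varepsilon)z$ gives
\[
w(x,e)\le b^\pi+(1+\varepsilon)(p^\pi\cdot z-z_e)=D+\varepsilon(D-b^\pi).
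\]
Letting $\varepsilon\to0$ gives $D\ge w(x,e)$. If $D\le0$, the last term is negative, so $D>w(x,e)$.
\end{proof}

For each entry $x\ne x_g$ of finite value, fix such a policy for $z=z^*$. We say that $x$ \emph{depends} on the exits that this policy may reach. Each exit $e$ of finite value depends on one entry $y$ that has a junction arc from $e$ and satisfies $g(y)=g(e)$.

\begin{lemma}\label{lem:order}
Given a potential, keys do not increase along dependencies, and the dependencies have no cycle.
\end{lemma}
\begin{proof}
If $x$ depends on $e$, then $g(x)-g(e)\ge w(x,e)\ge h(e)-h(x)$. If $e$ depends on $y$, then $g(e)-g(y)=0\ge h(y)-h(e)$. This proves the first claim, so all keys on a cycle would be equal. The differences in value around a cycle sum to zero, so some step from an entry $x$ to an exit $e$ has $g(x)-g(e)\le0$. By Lemma~\ref{lem:ties} the key falls strictly on that step, a contradiction.
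\end{proof}

Algorithm~\ref{alg} keeps a label $\hat g$ for each node. For each block it also keeps a table of the values $G_x(\hat z)$ of all its cells, where $\hat z_e=\infty$ until the exit $e$ is closed.

\begin{algorithm}[ht]
\caption{\textsc{JunctionRouter}$(x_g,h)$}\label{alg}
\begin{algorithmic}[1]
\State set all labels, all $\hat z_e$ and all table values to $\infty$
\State $\hat g(x_g)\gets0$; $Q\gets\{x_g\}$
\While{$Q\ne\varnothing$}
  \State remove from $Q$ a node $u$ minimizing $\hat g(u)+h(u)$, and close it
  \If{$u$ is an entry}
    \ForAll{junction arcs $e\to u$ with $\hat g(u)<\hat g(e)$}
      \State $\hat g(e)\gets\hat g(u)$; $Q\gets Q\cup\{e\}$
    \EndFor
  \Else
    \State $\hat z_u\gets\hat g(u)$; update the table of the block of $u$
    \ForAll{entries $x$ of this block with $G_x(\hat z)<\hat g(x)$}
      \State $\hat g(x)\gets G_x(\hat z)$; $Q\gets Q\cup\{x\}$
    \EndFor
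  \EndIf
\EndWhile
\State \Return the table values, with $0$ at $x_g$, and minimizing actions in \eqref{eq:bellman}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:alg}
Given a decomposition into roads and small blocks and a potential, Algorithm~\ref{alg} closes the nodes of finite value once each, in order of key. It returns the values and an optimal policy in $O(\kappa n+N\log N)$ time.
\end{lemma}
\begin{proof}
Labels never fall below the true values, by \eqref{eq:glue} and because $G_x$ is nondecreasing. Assume inductively that all closed nodes have correct labels. Let $u'$ be a node of finite value that is not closed. Follow dependencies from $u'$ through nodes that are not closed, for as long as possible. By Lemma~\ref{lem:order} this ends at a node $v$ that is not closed, has key at most that of $u'$, and depends only on closed nodes.

The label of $v$ is correct. This is immediate if $v$ is the goal or an exit. For any other entry, the policy fixed for $v$ has the same cost at $\hat z$ as at $z^*$. In particular $v\in Q$, so the algorithm does not stop yet, and the next node $u$ that it removes satisfies
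\[
g(u)+h(u)\le\hat g(u)+h(u)\le g(v)+h(v)\le g(u')+h(u').
\]
Thus $u$ has the least key among the nodes that are not closed. Taking $u'=u$ shows that its label is correct, so it never returns to $Q$. At the end $\hat z=z^*$, and \eqref{eq:glue} shows that the output is correct.

When an exit of a road closes, only cells at most $m$ lanes away from it can change value. There are at most $m\min\{k,2m+1\}\le3\kappa m$ such cells. One backward sweep with \eqref{eq:bellman} updates them and finds the entries that changed. Over its $k$ exits, the road takes $O(\kappa km)$ time. A small block is solved in constant time by evaluating all its policies. Each junction arc is examined once. With a Fibonacci heap \cite{FT}, label changes take constant amortized time and the removals take $O(N\log N)$ time. The final choice of actions takes $O(n)$ time.
\end{proof}

We can now state the main result. Let $M=O(\kappa n)$ be the number of nodes and arcs of the junction graph.

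\begin{theorem}\label{thm:main}
Let a lane graph with $n$ cells and $O(n)$ arcs be given, with a goal and a decomposition into roads and small blocks.
\begin{enumerate}[(a)]
\item Suppose that every block has nonnegative margin; for a road, $C(R)\ge\sigma(R)$ suffices. Then the values of all cells and an optimal policy can be computed deterministically in $O(\kappa n+N\log N)$ time.
\item Replace the length of each junction graph arc inside a road $R$ by $C(R)-\sigma(R)$, or by any other given lower bound on its margin. Suppose that no cycle has negative length. Then the same conclusion holds after preprocessing. This takes $O(n)+M^{1+o(1)}$ time with high probability by a Las Vegas algorithm, or $O(n+(q+1)(M+N\log N))$ time deterministically if $q$ arcs are negative.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is Lemma~\ref{lem:alg} with $h=0$, together with Theorem~\ref{thm:margin}.

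For (b), the margins of a small block take constant time to compute, because for each policy \eqref{eq:margin} is a linear program of bounded size. Add a source with an arc of length zero to every node. The distances from it form a potential for the modified lengths, and hence for the original ones. Distances with real lengths and no negative cycle can be computed by a Las Vegas algorithm in $M^{1+o(1)}$ time with high probability \cite[Theorem~1.1]{HLLZ}. They can also be computed by $O(q+1)$ rounds of the Bellman--Ford--Dijkstra hybrid \cite{DI}, each taking $O(M+N\log N)$ time. Now apply Lemma~\ref{lem:alg}.
\end{proof}

With one road per column we have $\kappa=1$, and part (a) gives the $O(n\log n)$ theorem of \cite{JHB} for every goal and any number of lanes. With boundedly many lanes and longer roads the time is $O(n+N\log N)$, so the number of cells enters only linearly.

\paragraph{Remark: A goal in the middle of a road.}
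Cut that road $R$ into $R'$ followed by $R''$, with the goal in the first column of $R''$. Suppose that the other blocks have nonnegative margin and that $C(R)\ge\sigma(R')+\sigma(R'')$. Set $h=C(R')-\sigma(R')$ at the exits of $R'$ and the entries of $R''$, and $h=0$ elsewhere. This is a potential, so no preprocessing is needed. If $R$ is balanced or has two lanes, then $C(R)\ge2F\mu(R)$ suffices for every position of the goal. So does \eqref{eq:old}, on any road.

\section{Tightness of the Margin Conditions}
We now show what can be built from a block of negative margin. The parameters $\alpha$, $\clc$ and $F$ stay fixed. A \emph{connector} is a road with one cell, of any positive cost. Its margin equals its cost.

\begin{lemma}\label{lem:piece}
Suppose that $w(x,e)<\theta$. There are a finite vector $z^0$ with $-z^0_e<\theta$, a probability vector $p$ with $p_e>0$, and a number $\rho>0$ such that
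\[
G_x(z^0+d)=p\cdot d\qquad\text{whenever }\|d\|_\infty<\rho.
\]
At these points every policy attaining $G_x$ has exit distribution $p$. If $\theta\le0$, then $p_e<1$.
\end{lemma}
\begin{proof}
Take $z$ as in \eqref{eq:margin} with $G_x(z)-z_e<\theta$, and lower $z_e$ slightly. The inequality persists and $G_x$ falls strictly. Policies that avoid $e$ keep their cost, so they are now strictly suboptimal. Both properties hold in a neighborhood of the new point.

By \eqref{eq:affine}, this neighborhood contains an open cube on which $G_x$ equals the function $b+p\cdot z$ of one policy, and $p_e>0$. Let $z^0$ be the center of the cube, shifted by a constant so that $G_x(z^0)=0$. An affine function that lies above $G_x$ and touches it inside the cube has gradient $p$, which proves the claim about policies. Finally, if $p_e=1$, then $\theta>-z^0_e=b>0$.
\end{proof}

We assemble such pieces by assigning \emph{levels} to cells. A copy of the block at level $\Lambda$ has its entry $x$ at level $\Lambda$. To \emph{link} an exit $j$ of this copy to a cell at level $\Lambda'<\Lambda+z^0_j$, we join them through a connector of cost $\Lambda+z^0_j-\Lambda'$. The goal is a separate cell at level $0$, and every exit that we do not mention is linked to it.

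Call the value of a cell minus its level its \emph{offset}. By Lemma~\ref{lem:piece}, the offset of $x$ is the $p$-average of the offsets of the cells to which the exits are linked, provided that these are less than $\rho$ in absolute value. To verify proposed values in such a network, it suffices to check them at the entries $x$ and at the connectors. The local problems then extend them to a solution of \eqref{eq:bellman}, which equals $g$ by uniqueness.

We first show that Lemma~\ref{lem:order} can fail around any loop of negative total margin.

\begin{lemma}\label{lem:loop}
Let blocks $B_1,\dots,B_r$ have entries $x_i$ and exits $e_i$ with $\sum_iw(x_i,e_i)<0$. They can be joined by connectors into a lane graph in which every optimal policy has a cycle of positive probability through all of them.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:piece} to each block so that the numbers $D_i=-z^0_{e_i}$ have a negative sum, say $-r\eta$. Choose levels with $\Lambda_{i+1}=\Lambda_i-D_i-\eta$, with indices modulo $r$. Take them high enough that all exits can be linked to the goal. Link $e_i$ to $x_{i+1}$, which takes a connector of cost $\eta$. Offsets that are all zero pass the check above. Every optimal policy therefore goes from $x_i$ to $x_{i+1}$ with positive probability.
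\end{proof}

A \emph{coin-flip MDP} has $s$ states with one or two actions each. An action $a$ has a real cost $c_a\in[0,1]$ and two equally likely successor states $a'$ and $a''$, which are arbitrary. For a discount factor $\beta\in(0,1)$, its values are the unique solution of
\begin{equation}\label{eq:coin}
v(u)=\min_{a\text{ at }u}\Bigl\{c_a+\tfrac{\beta}{2}\bigl(v(a')+v(a'')\bigr)\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:hard}
For every fixed block $B$ of negative margin there is a $\beta\in(0,1/2]$ with the following property. Any coin-flip MDP with $s$ states and discount factor $\beta$ can be converted in $O(s)$ time into a lane graph of size $O(s)$, made of copies of $B$ and connectors. The values and an optimal policy of the MDP can be read off from those of the lane graph in $O(s)$ time.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:piece} with $\theta=0$ to a pair $(x,e)$ of negative margin. Then $z^0_e>0$, and some exit $e'\ne e$ has $p_{e'}>0$. Define
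\[
\eta=z^0_e/2,\qquad Z=\|z^0\|_\infty+1,\qquad K=\lceil(2Z+2)/\eta\rceil,\qquad
\beta=2p_{e'}p_e^{K+1},\qquad\varepsilon=\rho/3.
\]
Since $p_ep_{e'}\le1/4$, we have $\beta\le1/2$, and hence $0\le v\le2$.

For each state $u$, create a connector $y_u$ of cost $1$ at level $3Z+2$. It has one successor for each action $a$ at $u$. This successor is a connector of cost $1+\varepsilon c_a$ that leads to the entry $x$ of a copy $T_a$ of $B$ at level $3Z$.

A \emph{chain to $y_u$} consists of $K$ new copies of $B$ at levels $Z,Z+\eta,\dots,Z+(K-1)\eta$. The exit $e$ of each copy is linked to the entry $x$ of the next, and that of the last copy is linked to $y_u$. These links exist because $z^0_e=2\eta$ and $Z+(K+1)\eta>3Z+2$. This is where the negative margin is used: it lets the chain climb.

Link the exits $e$ and $e'$ of $T_a$ to two new copies at level $2Z$. Link the exit $e'$ of the first to a chain to $y_{a'}$, and the exit $e$ of the second to a chain to $y_{a''}$. These links, and all links to the goal, exist because $|z^0_j|<Z$ for every exit $j$. Each action uses a constant number of cells and arcs.

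Propose the offset $\varepsilon v(u)$ at $y_u$. All resulting offsets lie in $[0,2\rho/3]$, so the averaging rule applies. On the way back to $T_a$, the offsets of $y_{a'}$ and $y_{a''}$ are each multiplied by $p_ep_{e'}p_e^K=\beta/2$. The right-hand side of \eqref{eq:bellman} at $y_u$ is therefore
\[
1+\min_{a\text{ at }u}\Bigl\{1+\varepsilon c_a+3Z+\tfrac{\varepsilon\beta}{2}\bigl(v(a')+v(a'')\bigr)\Bigr\}=3Z+2+\varepsilon v(u),
\]
by \eqref{eq:coin}. This is the proposed value, so it equals $g(y_u)$. The optimal successors of $y_u$ correspond exactly to the optimal actions at $u$.
\end{proof}

The exact MDP algorithms of Graur, Sidford and Tu \cite{GST} have superquadratic bounds even for a fixed discount factor. For coin-flip MDPs we know of no exact algorithm with $O(s^{2-\gamma})$ operations for any $\gamma>0$. This is so even with one action per state, when \eqref{eq:coin} is a sparse linear system. Our three theorems give the following dichotomy.

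\begin{corollary}\label{cor}
Fix a family of small blocks and of roads with boundedly many lanes. Consider the lane graphs that are given with a decomposition into members of the family and connectors. If all members have nonnegative margin, these graphs can be solved exactly in $O(n+N\log N)$ time. Otherwise coin-flip MDPs with some fixed discount factor reduce to them in linear time. For a single balanced road $R$ with at least two lanes, the first case holds exactly when
\[
F\le C(R)/\mu(R).
\]
\end{corollary}

\section{Heuristics}
The consistent heuristic of \cite{JHB} is the Euclidean distance scaled by a factor that tends to zero with the length of the shortest cell. That paper asks for a heuristic that remains useful for short cells. In Algorithm~\ref{alg}, any potential can serve as a heuristic.

\begin{lemma}\label{lem:stop}
Let the vehicle start at an entry $x_0$ of finite value, and stop Algorithm~\ref{alg} when $x_0$ closes. Then only nodes $v$ with $g(v)+h(v)\le g(x_0)+h(x_0)$ have been closed, and the current tables give a policy that is optimal from $x_0$.
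\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:alg}. For the second, take minimizing actions in the current tables, and continue from each closed exit to the closed entry that gave it its label. Count the table value of the goal as zero. The table value of every closed entry is then its true value. So every finite table value away from the goal equals the expected cost of the chosen action plus the expected table value after it. Costs are positive, so the policy reaches the goal with probability one, at expected cost $g(x_0)$.
\end{proof}

Suppose that all blocks are roads with $C\ge\sigma$. Suppose also that the nodes lie in the plane, that the two ends of each junction arc coincide, and that each entry of a road $R$ is within $L(R)+W(R)$ of each of its exits, where $W(R)$ is its width. By the triangle inequality and Theorem~\ref{thm:margin},
\[
h(v)=\lambda\,\|v-x_0\|,\qquad\lambda=\min_R\frac{C(R)-\sigma(R)}{L(R)+W(R)},
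\]
is a potential. Take $c\ge\ell$ and $F=1/\alpha$, as in \cite{JHB}. For a balanced or two-lane road the numerator is at least $L-(k-1)/\alpha$, however short the cells are. For $\alpha=0.01$ and balanced three-lane roads that are 2\,km long and 12\,m wide, this gives $\lambda>0.89$. The factor in \cite{JHB} is below $0.05$ for cells of 10\,m.

One short road can still make $\lambda$ small. Landmarks \cite{GH} avoid the global minimum. Let $d$ be the distance in the junction graph under the lengths of Theorem~\ref{thm:main}(b). For a node $u$ that reaches all others, $v\mapsto d(u,v)-d(u,x_0)$ is a potential, and so is a maximum of such functions. A short road then affects only its own arcs.

\section{Examples}
Let $\alpha=0.01$, and let every cell be 10\,m long and cost its length. Condition \eqref{eq:old} requires $F\le100$. The thresholds of Corollary~\ref{cor}, rounded to the nearest integer, are as follows.
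\begin{center}
\begin{tabular}{l|rrr}
Road length&100\,m&500\,m&2\,km\\ \hline
Two lanes&158&503&2000\\
Three lanes&114&256&1000
\end{tabular}
\end{center}
With the unequal costs of the highway experiment in \cite{JHB}, namely $1$, $1.1$ and $1.2$ per meter and $\clc=5$, we have $\xi=2$. A road of 2\,km then satisfies $C\ge\sigma$ for all $F\le994$.

Monotonicity does fail in this range. Take the balanced three-lane road of 2\,km with $F=500$. Attach connectors to the goal so that lane~1 has gain $400$ in the last column. The only optimal action there is an attempt, and its failure raises the value by $400(1-e^{-0.1})-10\approx28$.

Small blocks bring cyclic policies within the theorem. A block with one exit has positive margin for every $F$, since $G_x(z)-z_e=\min_\pi b^\pi$. For instance, let $x$ and $y$ be neighbors, let the only exit be the end of $y$, and let the only successor of $x$ be a cell that leads back to $x$. The expected cost of attempting until success does not depend on $F$. For large $F$ the optimal policy therefore goes around the loop.

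\section{Discussion}
For exact routing, the relevant comparison is between the penalty for forcing and the cost of a whole road, or of a whole loop. Nonnegative margins give a single-pass algorithm, and one road type of negative margin is enough to encode coin-flip MDPs.

Theorem~\ref{thm:hard} is a reduction rather than an unconditional lower bound, and it concerns exact solutions only. The running time improves on $O(n\log n)$ only when roads contain many cells, and we have not implemented the algorithm. For unbalanced roads, Theorem~\ref{thm:margin} gives only a lower bound on the margin. Part (a) of Theorem~\ref{thm:main} does not need to know the margins, but computing them exactly in near-linear time would widen part (b).

\end{document}
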